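# Extending Preferences to Weak Orders: Convergence and Cost of Fishburn's Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chomicki expressed Fishburn's construction of weak-order extensions as three rules applied repeatedly to a strict partial order. He observed that on infinite orders the rules can stall short of a weak order, and left open when this happens. We study how long the rules can leave two tuples undecided. On $n$ tuples they need at most $\lfloor (n-1)/2\rfloor$ rounds, and this bound is attained for every $n$. On an order without infinite antichains, the construction, continued transfinitely if necessary, reaches a weak order exactly when the input avoids three infinite suborders. For arbitrary orders there is no characterization by forbidden suborders. For orders defined by quantifier-free equality and rational-order formulas, deciding whether a weak order is reached is EXPTIME-complete, even with one rational attribute and no infinite chain. On finite orders, deciding whether a tuple ends in the top layer is P-complete.

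## 1 Introduction

A preference query selects the best tuples of a database according to a *preference relation*, usually a strict partial order [2]. Weak orders, which arrange the tuples in layers of ties, are easier to query and to revise. Chomicki [3, Section 7] therefore proposed extending a given preference relation to a weak order. He used a construction presented by Fishburn [4], written as a rule program $E_1$. In each round, a tuple is placed above another if it does at least as well against every tuple, and better against some.

**Example 1.** Consider the schema $Car(Make,Year)$ and the preference of [3] for the newer of two cars of the same make. Take an instance with four VWs of different years and one Kia. The first round places the Kia between the oldest and the newest VW. The second places it between the two middle VWs, and the order becomes total. Over the universe of all possible cars, however, no make has an oldest or a newest car, and the rules derive nothing new.

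On finite sets the construction always ends in a weak order [4]. Chomicki asked which properties of an infinite order guarantee that a fixpoint of the rules is a weak order. We approach this through a quantitative question that does not seem to have been considered: *how long can two tuples remain undecided, and can this be read from the input?* The answer has three parts.

*Counting rounds.* Two tuples that are neither ranked nor permanently tied after $t$ rounds require $2t+1$ other tuples, each initially indifferent to one of them. This gives the exact worst case of $\lfloor (n-1)/2\rfloor$ rounds on $n$ tuples (Theorem 1). Counting derived pairs gives only a quadratic bound.

*Recognizing orders that stall.* Three suborders prevent the construction from ever reaching a weak order, whatever surrounds them. For orders without infinite antichains, and with transfinite iteration allowed, they are the only causes of failure (Theorem 2). This answers Chomicki's question for that class.

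*Predicting the outcome in general.* The three rules can simulate Boolean circuits. As a result, finding the best tuples of the extended order is P-complete on finite instances (Theorem 3). For orders given by quantifier-free equality and rational-order formulas, deciding whether $E_1$ produces a weak order is EXPTIME-complete (Theorem 4). So for these formulas no exact answer to Chomicki's question can be tested in polynomial time.

Section 2 fixes the notation. Sections 3, 4 and 5 treat the three topics in turn. Section 6 reviews related work, and Section 7 concludes.

## 2 Basic notions

### 2.1 Preference relations

A *strict partial order* (SPO) on a set of tuples is an irreflexive, transitive relation $\succ$. We write $x\prec y$ for $y\succ x$ and say that $x$ is *below* $y$. The notation $x\preceq y$ also allows $x=y$. Tuples are *indifferent*, $x\sim y$, if neither is below the other. A *weak order* (WO) is an SPO whose complement is transitive. Suborders are always induced. The *winnow* $\omega_\succ(r)$ is the set of maximal elements of $r$.

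An *ERO formula* is here a Boolean combination of equality constraints over an infinite set of uninterpreted constants and order constraints over $\mathbb Q$. It may mention constants of both kinds. An *equality formula* uses only the first kind of constraint.

**Definition 1.** A tuple $u$ *blocks* the ordered pair $(x,y)$ if
$$(u\prec x \text{ and } u\not\prec y)\quad\text{or}\quad(y\prec u\text{ and }x\not\prec u).$$
We write $x\sqsubseteq y$ if nothing blocks $(x,y)$. Tuples $x,y$ are *twins* if $x\sqsubseteq y$ and $y\sqsubseteq x$. A pair is *open* if its members are indifferent and are not twins.

The relation $\sqsubseteq$ is a preorder, known as the *trace*. Its strict part is an SPO containing $\prec$. An SPO is a WO exactly when it has no open pair, and it then equals the strict part of its trace. Reversing the order and exchanging $x$ and $y$ interchanges the two kinds of blocker. We call this *duality*.

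### 2.2 The construction

The program of [3] stores $\succ$ in a predicate $T$ and uses the rules
$$
\begin{aligned}
P_{11}:&\quad T(x,z)\leftarrow T(x,y)\wedge\neg T(z,y)\wedge\neg T(y,z),\\
P_{12}:&\quad T(x,z)\leftarrow T(y,z)\wedge\neg T(x,y)\wedge\neg T(y,x),\\
P_{2}:&\quad T(x,y)\leftarrow T(x,y)\wedge\neg T(y,x).
\end{aligned}
$$
A *round* applies $P_{11}$ and $P_{12}$ in parallel and then replaces the result by its image under $P_2$. The program $E_1$ returns the union of the results of all rounds. On a finite instance, the variables range over that instance.

**Proposition 1.** *A round replaces an SPO by the strict part of its trace.*

*Proof.* The rule $P_{11}$ derives $T(x,z)$ exactly when some $u$ satisfies $u\prec x$ and $u\not\prec z$. Indeed, given such a $u$, take $y=u$ if $u\sim z$, and $y=z$ if $z\prec u$. The other direction is immediate. Dually, $P_{12}$ detects blockers of the second kind. Together they derive $T(x,z)$ iff $x\not\sqsubseteq z$, and $P_2$ keeps this fact iff $z\sqsubseteq x$. ∎

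Define the *stages* as follows: $\prec_0$ is $\prec$, the relation $\prec_{\alpha+1}$ is the strict part of the trace $\sqsubseteq_\alpha$ of $\prec_\alpha$, and unions are taken at limit ordinals. The stages are increasing SPOs, so they become constant at some stage $\prec_\infty$. The construction *succeeds* if $\prec_\infty$ is a WO, and *stalls* otherwise. For finite orders, and for ERO formulas (Section 4.3), the limit is reached after finitely many rounds and is the output of $E_1$.

An automorphism of one stage is an automorphism of every later stage. Two distinct tuples are twins iff their transposition is an automorphism, so twins remain twins.

Let $\tau(x,y)$ be the least $\alpha$ with $x\prec_\alpha y$, or $\infty$ if there is none. The next lemma says that outer pairs are decided before inner ones.

**Lemma 1.** *Suppose $x\not\prec_\alpha y$ and $x\prec_\infty y$. If $x'\preceq_\alpha x$, $y\preceq_\alpha y'$ and $(x',y')\ne(x,y)$, then $\tau(x',y')<\tau(x,y)$.*

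*Proof.* We have $\tau(x,y)=\beta+1$ for some $\beta\ge\alpha$, and $x\sqsubseteq_\beta y$. If $x'\ne x$, then $x'\prec_\beta y\preceq_\beta y'$. The case $y'\neq y$ is dual. ∎

Repeated application gives the following implication and its dual:
$$x_k\prec\dots\prec x_1\ \text{ and }\ x_k\not\prec y\quad\Longrightarrow\quad\tau(x_1,y)\ge k.\tag{1}$$

## 3 The number of rounds

One tuple may block a pair for many rounds, and new preferences can create new blockers. Nevertheless, each round can be charged to a different tuple.

**Lemma 2.** *Let $t$ be finite, $x\sim_t y$ and $x\not\sqsubseteq_t y$. Then there are distinct tuples $u_0,\dots,u_t$ such that $u_s$ blocks $(x,y)$ at stage $s$.*

*Proof.* We choose $u_t,u_{t-1},\dots,u_0$ in this order. Before choosing $u_s$, let $Z=\{u_{s+1},\dots,u_t\}$. We maintain tuples $a_0,\dots,a_s$ and $b_0,\dots,b_s$ such that:

1. $x\succeq_0a_0\succeq_1a_1\succeq_2\dots\succeq_sa_s$ and $y\preceq_0b_0\preceq_1b_1\preceq_2\dots\preceq_sb_s$;
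2. for $i\le s$, no $z\in Z$ satisfies $z\prec_i a_i$ or $b_i\prec_i z$;
3. $a_s\not\sqsubseteq_s b_s$.

For $s=t$, take all $a_i=x$ and all $b_i=y$.

Let $u$ block $(a_s,b_s)$ at stage $s$. By duality, assume $u\prec_s a_s$ and $u\not\prec_s b_s$. Condition 2 gives $u\notin Z$. Condition 1 gives $u\prec_s x$ and $u\not\prec_s y$. So we may put $u_s=u$. If $s=0$ we are done.

Otherwise, let $j\le s$ be least with $u\prec_j a_j$. Replace each of $a_j,\dots,a_s$ by $u$, and add $u$ to $Z$. Condition 1 still holds. So does condition 2:

- For $i<j$, we have $u\not\prec_i a_i$ by the choice of $j$.
- For $i\ge j$, an element $z\in Z$ with $z\prec_i u$ would have violated condition 2 for the old $a_s$.
- For any $i\le s$, the relation $b_i\prec_i u$ would imply $y\prec_s x$.

It remains to prove condition 3 for $s-1$. Since $u\preceq_s a_{s-1}$ and $b_{s-1}\preceq_s b_s$, its failure would give
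$$u\sqsubseteq_{s-1}a_{s-1}\sqsubseteq_{s-1}b_{s-1}\sqsubseteq_{s-1}b_s.$$
As $u\not\prec_s b_s$, this forces $b_s\sqsubseteq_{s-1}u$. Since $y\preceq_s b_s$, we get $y\sqsubseteq_{s-1}u$. Together with $u\prec_s x$, this yields $y\prec_s x$, a contradiction. ∎

**Theorem 1.** *Let $\prec$ be an SPO on any set.*

(a) *If $(x,y)$ is open at a finite stage $t$, then at least $2t+1$ tuples other than $x,y$ are indifferent under $\prec$ to $x$ or to $y$.*

(b) *If there are $n\geq1$ tuples, a WO is reached within $\lfloor (n-1)/2\rfloor$ rounds.*

(c) *If every tuple is indifferent to at most $d\ge1$ others, a WO is reached within $d-1$ rounds.*

*The bounds in* (b) *and* (c) *are attained for every $n$ and every $d$.*

*Proof.* (a) We may assume $x\not\sqsubseteq_t y$. Lemma 2 gives $t+1$ tuples that block $(x,y)$ at stages up to $t$. If $t\ge1$, then $y\not\sqsubseteq_{t-1}x$, since otherwise $x$ and $y$ would be comparable or twins at stage $t$. So the lemma also gives $t$ tuples that block $(y,x)$.

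No tuple blocks both pairs, even at different stages. By duality, suppose $u\prec_s x$ and $u\not\prec_s y$. To block $(y,x)$ at stage $s'$, it would need either $x\prec_{s'}u$, or both $u\prec_{s'}y$ and $u\not\prec_{s'}x$. Each is impossible because the stages are increasing SPOs.

Finally, a blocker of an indifferent pair differs from both members and is indifferent to one of them. It was then also indifferent to that member at stage $0$.

(b), (c) If stage $t$ is not a WO, it has an open pair. Part (a) gives $2t+1\le n-2$ in the first case and $2t+1\le2(d-1)$ in the second.

For sharpness in (b), take a chain $c_1\prec\dots\prec c_{n-1}$ and a tuple $z$ indifferent to it. By (1) and its dual, $\tau(c_i,z)\ge i$ and $\tau(z,c_i)\ge n-i$. If $n-1\ge2t+2$, then at stage $t$ the tuple $z$ is indifferent to both $c_{t+1}$ and $c_{t+2}$. That stage is therefore not a WO.

For sharpness in (c), let $d\ge2$ and take mutually indifferent chains $a_1\prec\dots\prec a_d$ and $b_1\prec\dots\prec b_d$. By the dual of (1), $a_1$ is still indifferent to $b_1$ and $b_2$ at stage $d-2$. ∎

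**Corollary 1.** *Suppose all antichains of an SPO have at most $w$ elements. A WO is reached in finitely many rounds iff, for some $k$, no tuple is indifferent to a chain of more than $k$ other tuples. In that case $wk$ rounds suffice.*

*Proof.* Given $k$, the other tuples indifferent to a fixed tuple form a union of $k$ antichains, so Theorem 1(c) applies with $d\le wk$. Conversely, (1) holds in any ambient order. So a tuple indifferent to a chain of $2t+2$ tuples prevents stage $t$ from being a WO, as above. ∎

## 4 Orders that stall

### 4.1 Obstructions

Write $A+B$ for the disjoint union of two orders with no comparabilities between them. Let $\mathbb N^*$ be the reverse of $\mathbb N$, and let $\mathbf 1$ be the one-element order. The *obstructions* are
$$\mathbb Z+\mathbf 1,\qquad \mathbb N+\mathbb N,\qquad \mathbb N^*+\mathbb N^*.$$
None contains another. The counterexample in [3] is the order on $\mathbb Q$ given by
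$$p\prec q\iff p<q\ \wedge\ p\ne0\ \wedge\ q\ne0,\tag{2}$$
and it contains the first.

**Proposition 2.** *The construction stalls on an SPO iff some stage contains an obstruction. In that case $\prec_\infty$ contains one.*

*Proof.* Suppose stage $\alpha$ contains an obstruction, and let $x,y$ be distinct indifferent elements of it. Within it, either an infinite chain descends from $x$ and is indifferent to $y$, or an infinite chain ascends from $y$ and is indifferent to $x$. If $x\prec_\infty y$, Lemma 1 would give an infinite decreasing sequence of ordinals. So the obstruction is a suborder of $\prec_\infty$, which is therefore not a WO.

Conversely, suppose that $\prec_\infty$ has an open pair $(x,y)$. We work in this order and omit the subscript. Every open pair has a blocker, since otherwise the next round would order it. If $u\prec x$ and $u\not\prec y$, then $(u,y)$ is open: its members are indifferent, and $x$ is above only one of them. Dually, a blocker $u$ of the second kind gives an open pair $(x,u)$.

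Repeating this step produces open pairs $(x_i,y_i)$, starting with $(x,y)$, where each step lowers $x_i$ or raises $y_i$. Each $x_i$ is distinct from and indifferent to $y$, because $x_i\preceq y$ would give $x_i\preceq y_i$, and $y\prec x_i$ would give $y\prec x$. The same holds for $y_i$ and $x$. Hence one of the following holds:

- (A) an infinite chain descends from $x$ and is indifferent to $y$;
- (B) an infinite chain ascends from $y$ and is indifferent to $x$.

The pair $(y,x)$ likewise gives (A′) or (B′), the same statements with $x$ and $y$ exchanged. The combinations (A, B′) and (B, A′) give $\mathbb Z+\mathbf 1$. In the combination (A, A′), if an element of one chain were equal to or below an element of the other, it would be equal to or below the top of the other. This is excluded, so we get $\mathbb N^*+\mathbb N^*$. Dually, (B, B′) gives $\mathbb N+\mathbb N$. ∎

### 4.2 Narrow orders

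Proposition 2 refers to all stages. We now identify a class for which it suffices to inspect the input. Call an SPO *narrow* if every infinite antichain contains two distinct twins. Orders without infinite antichains are narrow, and they stay narrow when irrelevant attributes are added.

**Theorem 2.** *The construction, continued transfinitely if necessary, succeeds on a narrow SPO iff the SPO contains none of $\mathbb Z+\mathbf 1$, $\mathbb N+\mathbb N$ and $\mathbb N^*+\mathbb N^*$.*

*Proof.* By Proposition 2, it suffices to turn an obstruction in $\prec_\infty$ into one in $\prec$. Tuples indifferent under $\prec_\infty$ are indifferent under $\prec$, so only the chains need attention.

An infinite $\prec_\infty$-chain contains no two distinct $\prec$-twins, because twins remain twins. It therefore contains no infinite $\prec$-antichain. By Ramsey's theorem it contains an infinite $\prec$-chain, and on this chain the two orders agree. Thinning both chains in this way settles the cases $\mathbb N+\mathbb N$ and $\mathbb N^*+\mathbb N^*$.

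For $\mathbb Z+\mathbf 1$, thin the negative and positive halves separately. We obtain
$$x_0\succ x_1\succ\cdots,\qquad y_0\prec y_1\prec\cdots,\qquad x_0\prec_\infty y_0.$$
If $x_i\not\prec y_i$ for all $i$, then by Lemma 1 the ordinals $\tau(x_i,y_i)$ decrease forever. So $x_i\prec y_i$ for some $i$. The two tails from index $i$ form a $\prec$-chain of type $\mathbb Z$, indifferent to the remaining element. ∎

Thus, for a narrow order without obstructions, every fixpoint reached by the rules is a WO. This is the implication that [3] asks about. Narrowness cannot be omitted.

**Example 2.** Take elements $a_q,b_q$ for $q\in\mathbb Q$ and two further elements $z\prec z'$. Let $b_p\prec a_q$ iff $p<q$. There is no three-element chain. After one round, however, the $b_p$ form a copy of $\mathbb Q$ that is indifferent to $z$. So the construction stalls.

Now add elements $a'_q,b'_q$ with $b_q\prec a'_q$ and $b'_q\prec a_q$. The first round puts every minimal element below every maximal one. Beyond this, it adds only $b_p\prec_1b'_q$ and $a'_p\prec_1a_q$ for $p<q$. The second round gives the total order
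$$\{b_q\}\prec_2 z\prec_2\{b'_q\}\prec_2\{a'_q\}\prec_2 z'\prec_2\{a_q\},$$
in which each family is ordered by its index.

Success is therefore not inherited by suborders, and no list of forbidden suborders characterizes it among all SPOs.

### 4.3 Preference formulas

Let an SPO be defined by an ERO formula. The *type* of a finite sequence of tuples is the set of atomic constraints, with constants from the formula, that its entries satisfy. Consider permutations of the two domains that fix those constants and preserve the order of $\mathbb Q$. Two sequences have the same type iff such permutations map one to the other.

These permutations induce automorphisms of every stage, so each stage is a union of types of pairs. There are at most exponentially many such types. Hence $\prec_\infty$ is reached after finitely many rounds (compare [7]).

**Corollary 2.** (a) *The construction succeeds on every SPO defined by an equality formula.*

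(b) *It stalls on a narrow SPO defined by an ERO formula iff there are tuples $x\prec y$, both indifferent to a tuple $z$, such that $(x,z)$ and $(y,z)$ have the same type.*

*Proof.* (a) Here all permutations of the domains that fix the constants induce automorphisms. Suppose two tuples satisfy the same equalities among their entries and the constants. Then such a permutation of finite order maps one to the other, so they are indifferent at every stage. Thus no stage has an infinite chain, and Proposition 2 applies.

(b) If the construction stalls, Theorem 2 gives an infinite chain indifferent to some $z$. Two of its elements have the same type together with $z$. Conversely, let an automorphism $g$ fix $z$ and map $x$ to $y$. The tuples $g^i(x)$ for $i\in\mathbb Z$, together with $z$, form $\mathbb Z+\mathbf 1$. ∎

The condition in (b) is in NP, since one can guess the type of $(x,y,z)$.

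## 5 Complexity

We encode a truth value by whether a certain preference is derived on time or one round late. The difficulty is that the rules act on all pairs at once, including pairs in unrelated parts of the encoding. We first show how to postpone the unwanted derivations.

### 5.1 Guards

Let $(C,\prec)$ be an SPO, called the *core*. Let $\trianglelefteq$ be a preorder on $C$ containing $\prec$; it lists the permitted pairs. Define *restricted stages* $\prec^*_t$ on $C$, and write $D^*_t(x)=\{u\in C:u\prec^*_tx\}$. The relation $\prec^*_0$ is $\prec$, and $\prec^*_{t+1}$ is the strict part of the preorder
$$x\sqsubseteq^*_t y\iff x\trianglelefteq y\ \text{ and }\ D^*_t(x)\subseteq D^*_t(y).$$
The restricted stages are increasing SPOs contained in $\trianglelefteq$.

Fix $N\ge1$. The *guarded order* is obtained by adding, for every $x\in C$, a chain of new elements $[x,N]\prec\dots\prec[x,1]$, called *guards*. For $y\in C$ we put $[x,i]\prec y$ iff $x\trianglelefteq y$. There are no other new comparabilities. The result is an SPO.

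**Lemma 3.** *Assume that for all $t<N$,*
$$x\trianglelefteq y\ \text{ and }\ y\prec^*_t u\quad\Longrightarrow\quad x\prec^*_t u.\tag{3}$$
*Then the stages of the guarded order have the following properties.*

(a) *For $t<N$, we have $x\not\sqsubseteq_t\gamma$ for every $x\in C$ and every guard $\gamma$. In particular, no core element is below a guard at any stage $t\le N$.*

(b) *For $t\le N$, the restriction of $\prec_t$ to $C$ is $\prec^*_t$.*

*Proof.* Let $x\in C$, and let $y$ be either a guard or a core element for which $x\trianglelefteq y$ fails. We claim that $[x,1]$ blocks $(x,y)$ at every stage $t<N$. If $y$ is a guard of $x$, this holds because $y\preceq[x,1]\prec x$. Otherwise $[x,N]\not\prec y$, and (1) gives $\tau([x,1],y)\ge N$. The claim implies (a).

We prove (b) by induction on $t$, together with:

(c) if $x\trianglelefteq y$, then every guard below $x$ at stage $t$ is below $y$ at stage $t$.

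Both hold for $t=0$. Assume them for some $t<N$, and let $x\trianglelefteq y$. By (a), (b) and (3), everything above $y$ at stage $t$ is above $x$. By (c), no guard blocks $(x,y)$. So $x\sqsubseteq_t y$ iff $D^*_t(x)\subseteq D^*_t(y)$. With the claim, this shows that $\sqsubseteq_t$ and $\sqsubseteq^*_t$ agree on $C$, which gives (b) for $t+1$.

Now let $\gamma\prec_{t+1}x$ for a guard $\gamma$, so that $\gamma\sqsubseteq_t x$. At stage $t$, everything below $\gamma$ is a guard below $x$, and hence is below $y$. Everything above $y$ is above $x$, and hence above $\gamma$. Thus $\gamma\sqsubseteq_t y$. By (a), $\gamma\prec_{t+1}y$, which gives (c) for $t+1$. ∎

### 5.2 Simulating a circuit

A *circuit* is a finite set of NOR gates. Each gate $g$ has a level $\ell(g)\ge0$, and its inputs have level $\ell(g)-1$. A gate is true iff none of its inputs is true, so a gate without inputs is true. The output $o$ is the only gate of the highest level. Put
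$$\theta(g)=2\ell(g)+1,\qquad N=\theta(o)+2.$$

Let $(I,<_I)$ be a nonempty SPO. For each $p\in I$, the core contains a *copy* consisting of:

- for each gate $g$, a *block* $B^p_g=\{c^p_{g,1},\dots,c^p_{g,\theta(g)},v^p_g,w^p_g\}$;
- a *track* $k^p_1,\dots,k^p_N$;
- a *probe* $a^p$.

We omit superscripts when working in one copy. The order on the core is as follows.

1. The elements $c_{g,1}\prec\dots\prec c_{g,\theta(g)}$ form a chain below both $v_g$ and $w_g$. Each track is a chain $k_1\prec\dots\prec k_N$.
2. Within a copy, if $\ell(h)<\ell(g)$, then all of $B_h$ is below $v_g$. It is also below $w_g$, unless $h$ is an input of $g$.
3. All of $B^q_g$ is below $a^p$, unless $g=o$ and $q\ne p$.
4. $k^q_1\prec a^p$ iff $q\le_I p$.

We name the exceptions in items 2 and 3. The element $w_g$ *reads* the blocks of the inputs of $g$ in its own copy, and $a^p$ *reads* $B^q_o$ for every $q\ne p$.

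The preorder $\trianglelefteq$ consists of $\preceq$ together with:

- the pairs $(x,y)$ such that $y$ reads the block containing $x$;
- the pairs $(v_g,w_g)$ in each copy;
- all pairs $(x,a^p)$ with $x\in C$, including those in which $x$ is a probe.

Both $\prec$ and $\trianglelefteq$ are transitive. Indeed, a predecessor of a block element lies in the same block or in a lower-level block of the same copy, so each listed set of predecessors is closed downwards.

Let $G$ be the guarded order with parameter $N$. Its underlying set has the form $F\times I$, where $F$ is a finite set depending only on the circuit.

**Lemma 4.** *At stage $N$ of $G$, every probe is above every element that is not a probe. Moreover:*

(a) *if $o$ is false, then $a^p\prec_N a^q$ iff $p<_I q$;*

(b) *if $o$ is true, then the probes are twins at stage $N$, and every permutation of $I$ induces an automorphism of that stage.*

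*Proof.* We first compute the restricted stages, writing $\tau^*$ for their derivation times. Only the sets $D^*_t(w_g)$ and $D^*_t(a^p)$ can grow. If $x\trianglelefteq y$ are distinct and are not both probes, then $x\prec^*_{t+1}y$ iff $D^*_t(x)\subseteq D^*_t(y)$.

*Gates.* Let $y$ read $B_h$. Initially $y$ is above no element of $B_h$, but it is above all lower-level blocks of that copy. Hence
$$\tau^*(c_{h,i},y)=i,\qquad \tau^*(v_h,y)=\theta(h)+1.\tag{4}$$
Before stage $\theta(h)$, the element $c_{h,\theta(h)}$ is below $w_h$ and not below $y$. At stage $\theta(h)$, only $v_h$ can be below $w_h$ and not below $y$. One stage later, nothing can. Therefore
$$\tau^*(w_h,y)=\begin{cases}\theta(h)+2&\text{if }\tau^*(v_h,w_h)\le\theta(h),\\ \theta(h)+1&\text{otherwise.}\end{cases}\tag{5}$$
The elements initially below $v_g$ and not below $w_g$ are those of the blocks that $w_g$ reads. So
$$\tau^*(v_g,w_g)=1+\max_h\tau^*(w_h,w_g),$$
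where $h$ ranges over the inputs of $g$ and an empty maximum is $0$. For an input $h$ we have $\theta(g)=\theta(h)+2$. Thus $\tau^*(v_g,w_g)\le\theta(g)$ iff no input $h$ has $\tau^*(v_h,w_h)\le\theta(h)$. By induction on the level,
$$\tau^*(v_g,w_g)\le\theta(g)\iff g\text{ is true}.\tag{6}$$

*Probes.* We have $\tau^*(k^q_i,a^p)=i-1$ if $q\le_I p$, and $\tau^*(k^q_i,a^p)=i$ otherwise. With (4) and (5), this puts every probe above all non-probes of the core by stage $N$.

Let $p\ne q$. The element $w^p_o$ is below $a^p$ from the start. By (5) and (6), it gets below $a^q$ at stage $N$ if $o$ is true, and at stage $N-1$ if $o$ is false. So the probes are pairwise indifferent at all stages before $N$. If $o$ is true, they are also indifferent at stage $N$. If $o$ is false, then $D^*_{N-1}(a^p)$ consists of all non-probes of the core except the $k^q_N$ with $q\not\le_I p$. In that case $a^p\prec^*_Na^q$ iff $p<_Iq$.

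*Condition (3).* Let $t<N$ and $x\trianglelefteq y\prec^*_t u$. The conclusion is immediate if $x\preceq y$. Also, $y$ is not a probe, since nothing is above a probe at stage $t$. So we may assume that $y=w_g$, and that $x$ is $v_g$ or lies in a block read by $w_g$. The element $u$ is a probe, or is $v_{g'}$ or $w_{g'}$ in the same copy with $\ell(g')>\ell(g)$.

The blocks read by $w_g$ are below such a $u$ from the start. The block $B_g$ is either below $u$ from the start or read by $u$. In the latter case, (4) and (5) give $\tau^*(v_g,u)\le\tau^*(w_g,u)$. This proves (3).

By Lemma 3, the computed stages are the actual stages of $G$ on the core. Every guard is below every probe from the start. This proves everything except the last assertion of (b).

*Symmetry.* Let $Y$ be the set of all non-probes, including guards. We show by induction on $t\le N$ that the restriction of $\prec_t$ to $Y$ is invariant under all permutations of $I$. This holds for $t=0$. It always holds for pairs of core elements of $Y$, because the copies evolve identically and remain mutually indifferent. No core element is below a guard.

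It remains to consider pairs $(\gamma,y)$ with $\gamma$ a guard and $y\in Y$. No probe blocks such a pair, since a probe is above $\gamma$. Using Lemma 3(a), for $t<N$ we therefore have $\gamma\prec_{t+1}y$ iff, at stage $t$,

- no element of $Y$ blocks $(\gamma,y)$, and
- either $y$ is in the core or some element of $Y$ blocks $(y,\gamma)$.

This condition is invariant by the induction hypothesis. If $o$ is true, stage $N$ is its restriction to $Y$ with an antichain of probes on top, so it is invariant too. ∎

Thus the construction either reproduces the order $I$ or erases it, according to the value of the circuit.

### 5.3 Finite instances

We use the standard tableau circuit [9], arranged in NOR levels. Consider a deterministic one-tape machine that, on a given input, uses fewer than $K$ steps and tape cells. Its computation is a table with rows $0,\dots,K$ and columns indexed modulo $K$, over a fixed finite alphabet. Entry $(i+1,j)$ is a fixed function $\delta$ of entries $(i,j-1)$, $(i,j)$ and $(i,j+1)$. We may assume that the machine accepts iff entry $(K,0)$ is a designated symbol $\sigma_{\rm acc}$.

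The circuit has the following gates.

- Level $0$ has one gate $\top$, without inputs.
- Level $2i+1$, for $0\le i\le K$, has gates $\mathrm{neq}(i,j,\sigma)$.
- Level $2i+2$, for $0\le i<K$, has gates $\mathrm{win}(i,j,\sigma_{-1}\sigma_0\sigma_1)$, with inputs $\mathrm{neq}(i,j+e,\sigma_e)$ for $e=-1,0,1$.
- Level $2K+2$ has the gate $o$, with the single input $\mathrm{neq}(K,0,\sigma_{\rm acc})$.

The gate $\mathrm{neq}(0,j,\sigma)$ has the input $\top$ if entry $(0,j)$ is $\sigma$, and has no inputs otherwise. The inputs of $\mathrm{neq}(i+1,j,\sigma)$ are the gates $\mathrm{win}(i,j,\bar\sigma)$ with $\delta(\bar\sigma)=\sigma$. By induction, $\mathrm{neq}(i,j,\sigma)$ is true iff entry $(i,j)$ differs from $\sigma$. So $o$ is true iff the machine accepts.

**Theorem 3.** *Given a finite instance $r$, an explicitly listed SPO $\succ$ on $r$, and a tuple $x\in r$, deciding whether $x\in\omega_{\succ_\infty}(r)$ is P-complete under logarithmic-space reductions.*

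*Proof.* Membership in P follows from Theorem 1. For hardness, take a polynomial-time machine and let $I$ be the chain $1<2$. Then $K$ is polynomial, and $G$ can be written out using a constant number of logarithmic-size counters.

Apply Lemma 4. If the machine rejects, then $a^1\prec_N a^2$. If it accepts, then $a^1$ and $a^2$ are twins above all other tuples, and remain so. Hence $a^1$ is in the winnow iff the machine accepts. ∎

### 5.4 Infinite preference relations

**Theorem 4.** *Given a quantifier-free ERO formula defining an SPO, deciding whether $E_1$ produces a WO is EXPTIME-complete. It remains so if the schema has only one rational attribute and the SPO has no infinite chain.*

*Proof.* For the upper bound, represent each stage as a set of types of pairs, as in Section 4.3. A pair has a blocker iff its type extends to a type of triples in which the third tuple blocks the first two. So a round takes exponential time. There are at most exponentially many rounds, and the WO property can also be checked on types of triples.

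For hardness, take an exponential-time machine, so that $K$ has polynomially many bits. Let $I$ be $\mathbb Q$ with the order (2), and form $G$. Initially no two elements $(f,p)$ and $(f,q)$ are comparable, so chains have at most $|F|$ elements.

If the machine rejects, then by Lemma 4(a) stage $N$ contains a copy of $I$, and hence of $\mathbb Z+\mathbf 1$. By Proposition 2 the construction stalls.

If the machine accepts, then by Lemma 4(b) the transposition of any $p,q\in I$ induces an automorphism of stage $N$ and of all later stages. So $(f,p)$ and $(f,q)$ never become comparable. No stage has an infinite chain, and by Proposition 2 the construction succeeds.

It remains to define $G$ by a short formula. An element of $F$ is specified by its kind ($c$, $v$, $w$, $k$ or $a$), a gate name and a position where applicable, and a guard number, which is $0$ for core elements. A gate name consists of a level, a column and at most three symbols. Write these data in binary, using polynomially many uninterpreted attributes and two constants for the bits. Store the index $p\in I$ in one rational attribute.

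Validity of a code, the input relation of the circuit, and the order of $G$ are Boolean combinations of:

- equalities, comparisons and successor tests on binary numbers;
- lookups in the machine's fixed table and in its input word;
- the conditions $p=q$ and $q\le_I p$.

All of these have quantifier-free formulas of polynomial size, constructible in polynomial time.

Finally, make the tuples that are not valid codes mutually indifferent, and put them below all valid codes. They remain a bottom layer of twins and never block a pair of valid codes. So they do not affect success. ∎

By Corollary 2(a), the one rational attribute in Theorem 4 is necessary.

## 6 Related work

### 6.1 Weak-order extensions

The construction and its success on finite orders are in Fishburn [4]. Fishburn and Gehrlein [5] compare methods for building weak orders from partial orders. The rule formulation, the question about infinite orders and the example (2), itself adapted from [4], come from Chomicki [3]. He also gives a different program that succeeds on ERO-definable interval orders. We know of no earlier sharp bound on the number of rounds of $E_1$, no forbidden-suborder criterion for its success, and no hardness result for it.

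The trace is a classical notion. The same preorder appears as the transitive core in Nishimura [10]. Distinct indifferent tuples with $x\sqsubseteq y$ form a *critical pair* in dimension theory. The outward walk in the proof of Proposition 2 is the usual way of finding such a pair in a finite order [14].

Other work concerns different extensions. Bertet, Gustedt and Morvan [1] generate all weak-order extensions of a finite order. Nishimura and Ok [11] study best complete approximations of a preference relation. Ramakrishnan and Steinhorn [13] construct definable linear extensions in a class of ordered structures that includes $(\mathbb Q,<)$. Theorems 3 and 4 concern the particular extension chosen by $E_1$, and do not say that finding some extension is hard.

### 6.2 Fixpoint computations

Evaluating rules over finitely many constraint types is due to Kanellakis, Kuper and Revesz [7]. The tableau circuit goes back to Ladner [9]. Obtaining exponential-time hardness from a succinct version of a polynomial-time reduction is standard [12]. The additional step here is Lemmas 3 and 4, which make Fishburn's fixed rules evaluate a circuit.

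Theorems 1 and 3 have analogues for colour refinement on graphs. Kiefer and McKay [8] study its maximum number of iterations, and Grohe [6] proves P-completeness of the corresponding equivalence.

## 7 Conclusions and future work

We have determined the worst-case number of rounds of Fishburn's construction on finite orders, characterized its success on narrow orders, and found the complexity of predicting its success from an ERO formula. The table summarizes the results.

| Input SPO | Is a WO reached? | Cost |
|---|---|---|
| $n$ tuples | always | $\lfloor (n-1)/2\rfloor$ rounds in the worst case; winnow of the result is P-complete |
| each tuple indifferent to at most $d\ge1$ others | always | $d-1$ rounds in the worst case |
| narrow | iff there is no obstruction | transfinite iteration allowed |
| equality formula | always | finitely many rounds |
| narrow, ERO formula | iff there is no $\mathbb Z+\mathbf 1$ | stalling has an NP test |
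| ERO formula | not always | deciding success is EXPTIME-complete |

Two questions remain open. The finite orders in Theorem 3 have large antichains, and we do not know whether the problem stays P-complete when antichains have bounded size. Also, the orders on which the construction succeeds for *every* suborder form a class closed under suborders. Theorem 2 describes its narrow members, and Example 2 shows that further obstructions are needed in general. We do not know whether finitely many suffice.
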